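# How Many Expert Annotations Does a Regression Discontinuity Need? Optimal Inference with a Predicted Running Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

Design-based supervised learning (DSL) corrects a regression on predicted variables with a small sample of expert annotations. We ask what any such correction can achieve in a sharp regression discontinuity design whose running variable is predicted. The outcome is observed and bounded, the running variable has a density bounded above and below, and the regression function has known smoothness. Confidence intervals must be valid under arbitrary prediction errors. For every bound on the tail of the errors, we determine up to constants the shortest worst-case expected length of such intervals. A version of DSL attains it with one round of annotation. Neither sequential annotation nor observing the treatment improves the rate, whereas equal-probability sampling can lose a polynomial factor. With two derivatives, matching the precision of $N$ annotated documents takes order $N^{3/5}$ annotations even if every prediction is correct. Finally, one design that needs no knowledge of accuracy comes within a factor of order $\sqrt{\log n\,\log\log n}$ of the optimum for all tail bounds at once, where $n$ is the number of annotations.

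## 1 Introduction

Many decisions follow from the score that a document receives. An essay passes above a certain grade, and a proposal is funded above a certain rating. Suppose an archive preserves the documents and the later outcomes but not the scores. Experts can recover a score by applying the scoring rule, and a large language model (LLM) can predict it far more cheaply. A researcher who wants to run a regression discontinuity (RD) analysis then has a predicted running variable.

Egami, Hinck, Stewart, and Wei (2024, Appendix B.3) include this analysis in their DSL framework by supplying the local linear moment function. Their theory holds the bandwidth fixed. An RD estimate, however, needs a shrinking bandwidth. Prediction errors then grow relative to the window, and the few documents that matter may be predicted to lie far from the cutoff. So how much does an accurate LLM buy, and which documents should the experts read?

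This paper makes two contributions, both under Assumption 1 below. First, we give a formula for the shortest valid confidence interval as a function of corpus size, annotation budget, and the tail of the prediction errors. It is sharp up to constants for every tail bound, and its lower bound covers all annotation procedures, including sequential ones. Second, we give a version of DSL that attains it.

### Preview of the Results

Take a regression function with two bounded derivatives, the usual setting for local linear regression. With $N$ documents and $n$ annotations, the optimal length has three parts:

$$\underbrace{N^{-2/5}}_{\text{finite corpus}}\;+\;\underbrace{n^{-2/3}}_{\text{errors not ruled out}}\;+\;\underbrace{\rho}_{\text{errors present}}.$$

The second part remains even when the LLM is perfect, because the researcher has to verify that fact. The third part never exceeds the expert-only rate $n^{-2/5}$, and it depends on the whole tail of the errors. For example, if the root mean squared error (RMSE) is at most $\sigma$, then in the worst case

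$$\rho\asymp\min\{(\sigma^2/n)^{2/7},\ (\sigma/n)^{4/11},\ n^{-2/5}\}.$$

Three changes to the usual DSL analysis deliver the optimum. The kernel vanishes at the cutoff. Annotations are spread over predicted distances from the cutoff according to the square root of the error tail. When errors are large relative to the bandwidth, predictions are used only to decide which documents to read.

### Related Literature

The bias correction comes from Egami et al. (2023, 2024) and builds on Robins, Rotnitzky, and Zhao (1994). Prediction-powered inference (Angelopoulos et al. 2023) is closely related. Kluger et al. (2025) treat predicted covariates under unequal sampling, while Zrnic and Candès (2024) and Ma and Candès (2026) optimize the sampling probabilities. These results concern parameters estimable at the root-$n$ rate. Sui et al. (2026) study inference at a covariate value when the outcome is predicted. Here the prediction error is in the variable that defines the window.

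A second literature studies mismeasured running variables (Davezies and Le Barbanchon 2017; Pei and Shen 2017; Dong and Kolesár 2023; Eckles et al. 2025). It restricts the error mechanism or changes the estimand. We allow errors to depend on the true score and the outcome in any way, and we let the researcher choose which scores to verify. To our knowledge, optimal rates for this problem were not known.

Several ingredients are classical. The first term above is the rate of Stone (1980). Allowing explicitly for smoothing bias follows Armstrong and Kolesár (2018). The two-point argument for interval length follows Low (1997), and the second term rests on the idea of Bahadur and Savage (1956). The sampling design is a Neyman (1934) allocation, and the kernel is a continuous relative of the "donut" of Barreca et al. (2011).

### Roadmap

Section 2 states the problem. Section 3 presents the method and the main theorems. Section 4 applies them to common accuracy measures, and Section 5 gives practical guidance. All proofs are in the Appendix.

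## 2 Predicted Running Variables in Downstream Analyses

### 2.1 Setup and Quantity of Interest

The triples $(X_i,Y_i,\widehat X_i)$, $i=1,\dots,N$, are independent draws from a law $P$. The expert score $X_i$ and its prediction $\widehat X_i$ lie in $[-1,1]$, and the outcome $Y_i$ lies in $[0,1]$. Treatment is $T_i=\mathbf 1\{X_i\ge0\}$. With $\mu(x)=\mathbb E(Y\mid X=x)$, the quantity of interest is

$$\tau=\mu(0+)-\mu(0-).$$

Fix $s>0$ and $L>0$, and put $p=\lceil s\rceil-1$.

**Assumption 1 (Smooth Design).** *The density of $X$ lies between $1/4$ and $1$ on $[-1,1]$. On each side of zero, $\mu$ has $p$ derivatives and $|\mu^{(p)}(x)-\mu^{(p)}(x')|\le L|x-x'|^{s-p}$.*

Let $\mathcal P$ be the set of laws satisfying Assumption 1. It places no restriction on the error $e=\widehat X-X$.

A *procedure* observes every $(\widehat X_i,Y_i)$, and it may also observe every $T_i$. It requests $X_i$ for at most $n$ documents, possibly at random and one at a time, and reports an interval $I$. It is *valid* if $P(\tau\in I)\ge1-\alpha$ for all $P\in\mathcal P$.

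Throughout, $3\le n\le N$ and $0<\alpha\le1/4$. The constants $c$ and $C$, and those implicit in $\asymp$, depend only on $s$, $L$, and $\alpha$.

### 2.2 Measuring Accuracy

An *accuracy curve* is a nonincreasing function $A:(0,2]\to[0,1]$, extended by zero beyond 2. Let $\mathcal P(A)$ contain the laws in $\mathcal P$ with

$$P(|e|\ge r)\le A(r)\quad\text{for all } r>0.$$

The best achievable precision is

$$\mathcal L(A)=\inf_{\text{valid procedures}}\ \sup_{P\in\mathcal P(A)}\mathbb E_P|I|.$$

We write $\mathcal L_{\rm eq}(A)$ for the same quantity when the documents must be sampled uniformly at random, independently of the data. As in DSL, accuracy is allowed to affect length but not validity.

### 2.3 The Methodological Challenge

At bandwidth $h$, an error of size $r<h$ changes a document's kernel weight by about $r/h$. A larger error can move the document out of the window, where it hides among many irrelevant documents. The window holds a share of order $h$ of the corpus, so at most order

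$$B_h(r)=\min\{h,A(r)\}$$

of the corpus both belongs to it and has an error of size $r$ or more. Two summaries of $B_h$ govern the problem:

$$U(h)=\left\{\frac1{h^2}\int_0^h rB_h(r)\,dr\right\}^{1/2},\qquad J(h)=\sqrt h\,U(h)+\int_h^2\sqrt{\frac{B_h(r)}{r}}\,dr. \tag{1}$$

The first term of $J$ measures errors inside the window. The second measures the cost of searching for documents predicted to lie outside it. For $H\in\{J,U\}$, define

$$\mathcal R[H]=\inf_{0<h\le1}\left\{h^s+\frac1{\sqrt{Nh}}+\frac1{nh}+\frac{H(h)}{h\sqrt n}\right\}. \tag{2}$$

## 3 Design-based Inference at the Cutoff

### 3.1 Overview

> **DSL with a Predicted Running Variable**
>
> **Step 1:** Predict the score of every document.
>
> **Step 2:** Draw $n$ documents for expert coding, favoring those predicted to be near the cutoff.
>
> **Step 3:** Bias-correct the local polynomial moments, using a kernel that vanishes at the cutoff.
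>
> **Step 4:** Convert confidence bounds for the moments into an interval for $\tau$.

### 3.2 The Interval

Let $K(u)=u(1-u)$ on $[0,1]$ and zero elsewhere. For each sign, take the moment functions

$$\psi(x,y)=K(\pm x/h)(\pm x/h)^j\quad(0\le j\le2p),\qquad \psi(x,y)=K(\pm x/h)(\pm x/h)^jy\quad(0\le j\le p).$$

There are $D=6p+4$ of them. Because $K(0)=0$, each is Lipschitz in $x$ on the whole line. A small error that crosses the cutoff therefore has a small effect, which is not true of the triangular kernel.

Let $\theta$ collect the values $\mathbb E\psi(X,Y)/h$. The first group forms Gram matrices $G_\pm$ and the second forms vectors $\gamma_\pm$. The population local polynomial contrast is

$$F(\theta)=(G_+^{-1}\gamma_+)_1-(G_-^{-1}\gamma_-)_1.$$

Let $G_0$ have entries $\frac14\int_0^1K(u)u^{j+k}du$, $0\le j,k\le p$. Let $\Theta$ be the set of vectors in $[0,1]^D$ with $G_\pm\succeq G_0$.

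Draw indices $i_1,\dots,i_n$ independently, with probabilities $g_i\ge1/(2N)$ that depend only on the predictions. For $\lambda\in\{0,1\}$, put $\Delta_i=\psi(X_i,Y_i)-\lambda\psi(\widehat X_i,Y_i)$ and

$$\widehat\theta_\psi=\frac1h\left\{\frac\lambda N\sum_{i=1}^N\psi(\widehat X_i,Y_i)+\frac1n\sum_{l=1}^n\frac{\Delta_{i_l}}{Ng_{i_l}}\right\}. \tag{3}$$

The choice $\lambda=1$ is the DSL correction. The choice $\lambda=0$ uses only the annotated documents.

Let $\widehat V$ be the largest, over $\psi$, of the unbiased sample variances of the terms $\Delta_{i_l}/(Ng_{i_l})$. For $t\ge1$, set

$$\widehat S=\frac1h\left\{\sqrt{2t\widehat V/n}+\sqrt{2th/N}+20t/n\right\}.$$

Take the smallest interval containing $\{F(\theta'):\theta'\in\Theta,\ \|\theta'-\widehat\theta\|_\infty\le\widehat S\}$. Widen each end by $2\sqrt{p+1}\,Lh^s/\lambda_{\min}(G_0)$, and call the result $I_{h,\lambda}$. It is empty if the set is empty.

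**Proposition 1.** *For every $P\in\mathcal P$, the interval $I_{h,\lambda}$ covers $\tau$ with probability at least $1-6D\exp(-t)$, and*

$$\mathbb E|I_{h,\lambda}|\le C\left\{h^s+\sqrt{\frac t{Nh}}+\frac t{nh}+\frac1h\sqrt{\frac{t\mathcal V}n}\right\},\qquad \mathcal V=\max_\psi\mathbb E\left[\frac1N\sum_{i=1}^N\frac{\Delta_i^2}{Ng_i}\right].$$

### 3.3 Sampling When the Accuracy Curve Is Known

Given $h$ and $A$, let $r_0$ be the smallest $r\in\{h,2h,4h,\dots\}$ with $A(r)\le r$. Use $\lambda=1$ if $r_0=h$, and $\lambda=0$ otherwise. With $r_k=2^kr_0$, divide the corpus into zones

$$\mathcal Z_0=\{|\widehat X|\le2r_0\},\qquad \mathcal Z_k=\{r_k<|\widehat X|\le2r_k\}\quad(k\ge1,\ r_k<1).$$

Assign them the weights

$$w_0=r_0U(h)^2,\qquad w_k=r_kB_h(r_k/2).$$

With probability one half, a draw is uniform over the corpus. Otherwise it picks a zone with probability proportional to $\sqrt{w_k}$ and is uniform within that zone. If the zone is empty, or all weights vanish, the draw is uniform over the corpus. We call this the *square-root design*.

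**Theorem 1.** *Under Assumption 1, for every accuracy curve $A$,*

$$\mathcal L(A)\asymp\mathcal R[J]\qquad\text{and}\qquad\mathcal L_{\rm eq}(A)\asymp\mathcal R[U].$$

*The upper bounds are attained by $I_{h,\lambda}$ with $t=\log(6D/\alpha)$ and a suitable $h$, under the square-root design and the uniform design respectively. These procedures do not use $T$. The lower bounds hold even if $T$ is observed, and the first holds for sequential procedures.*

The term involving $J$ comes from two laws with the same joint distribution of $(X,\widehat X)$, so no accuracy statistic can separate them. Under both, no prediction crosses the cutoff. They differ only in how the errors relate to the outcome.

### 3.4 Sampling When Nothing Is Known about Accuracy

Rank the documents by $|\widehat X_i|$, smallest first, breaking ties by index. Let $\kappa_i$ be the rank of document $i$. The *rank design* is

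$$g_i=\frac1{2N}+\frac1{2Z_n}\cdot\frac1{\kappa_i+N/n},\qquad Z_n=\sum_{k=1}^N\frac1{k+N/n}.$$

From this one sample, compute $I_{h,\lambda}$ for both values of $\lambda$ and every $h=2^{-j}\in[1/n,1]$, using $t=\log\{12D(1+\log_2n)/\alpha\}$. Let $I^*$ be the intersection of these intervals.

**Theorem 2.** *Under Assumption 1, $I^*$ is valid. Simultaneously for all accuracy curves $A$,*

$$\sup_{P\in\mathcal P(A)}\mathbb E_P|I^*|\le C\sqrt{\log n\,\log\log n}\;\mathcal L(A).$$

## 4 Applications to Common Accuracy Measures

### 4.1 Rates

**Corollary 1.** *Let $0\le\delta,\sigma\le1$. Over the laws in $\mathcal P$ satisfying each condition below, the optimal worst-case length of a valid interval is of order*

$$N^{-s/(2s+1)}+n^{-s/(s+1)}+\min\{\rho,\ n^{-s/(2s+1)}\},$$

*with $\rho$ as follows.*

| Accuracy condition | Best design | Equal-probability sampling |
|---|---|---|
| $P(e\ne0)\le\delta$ | $(\delta/n)^{\frac s{2s+2}}$ | $(\delta/n)^{\frac s{2s+2}}$ |
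| $\lvert e\rvert\le\sigma$ | $\min\{(\sigma^2/n)^{\frac s{2s+2}},(\sigma/n)^{\frac s{2s+1}}\}$ | $(\sigma^2/n)^{\frac s{2s+3}}$ |
| $\mathbb Ee^2\le\sigma^2$ | $\min\{(\sigma^2/n)^{\frac s{2s+3}},(\sigma/n)^{\frac s{2s+3/2}}\}$ | $(\sigma^2/n)^{\frac s{2s+4}}$ |

An exact-match rate says nothing about where wrong predictions land, so targeting the cutoff does not improve the worst-case rate in the first row. In the other rows it can improve it polynomially. For example, take $s=2$, $|e|\le n^{-1/5}$, and $N\ge n^{6/5}$. Equal-probability sampling gives $n^{-2/5}$, the same as having no LLM. The square-root design gives $n^{-12/25}$.

### 4.2 Power Analysis

For $s=2$, annotating the whole corpus gives length of order $N^{-2/5}$. By Corollary 1, the order of the budget that is necessary and sufficient to match this rate in the worst case is as follows.

| Accuracy condition | Annotations under the best design |
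|---|---|
| Perfect predictions | $N^{3/5}$ |
| $P(e\neq0)\le\delta$ | $N^{3/5}+N\min\{\delta N^{1/5},1\}$ |
| $\lvert e\rvert\le\sigma$ | $N^{3/5}+N\min\{\sigma^2N^{1/5},\sigma\}$ |
| $\mathbb Ee^2\le\sigma^2$ | $N^{3/5}+N\min\{\sigma^2N^{2/5},\sigma N^{1/10},1\}$ |

Only the bound on the largest error keeps its value as the corpus grows. A fixed positive error rate or RMSE eventually guarantees no saving beyond a universal constant, because all the errors could fall on documents near the cutoff.

## 5 Practical Guide

### 5.1 What If the Experts Find No Errors?

A small share of documents, of order $1/n$, may still have been misplaced without being noticed. If they truly lie near the cutoff, they can change $\tau$ by order $n^{-s/(s+1)}$. For $s=2$, an interval that shrinks to the full-corpus width whenever the experts find no errors is therefore not valid over $\mathcal P$ when $n=o(N^{3/5})$. This is consistent with the theory of Egami et al. (2024), which fixes the law, the moment function, and the sampling probabilities as $N$ grows.

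### 5.2 Which Design Should Be Used?

The rank design needs only an ordering of the predictions. The square-root design removes the logarithmic factor when a credible accuracy curve is available. A wrong curve may lengthen its interval but cannot invalidate it.

### 5.3 Limitations

The results cover sharp designs with an observed, bounded outcome, and they treat expert scores as the benchmark. The smoothness parameters and density bounds are taken as known. The rates are worst-case, so a particular LLM may do better than its accuracy curve guarantees. The constants are conservative, and we report no numerical experiments. We do not know whether the logarithmic factor in Theorem 2 is necessary.

## 6 Concluding Remarks

When a predicted variable determines which documents are local to a cutoff, expert annotation has two jobs. It must correct the documents inside the predicted window, and it must search for those wrongly placed outside. The two terms of $J$ price these jobs, and a further term prices the errors that the sample cannot rule out. Under Assumption 1, DSL with a suitable kernel and sampling design pays no more than a constant multiple of this total.

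---

## Appendix: Proofs

### A.1 Proof of Proposition 1

Each $\psi$ takes values in $[0,1]$ and is supported, in $x$, on an interval of length $h$. The density bounds therefore give $\theta\in\Theta$ and $\mathbb E\psi^2\le h$.

Within the window, $\mu$ differs from its one-sided Taylor polynomial of degree $p$ by at most $Lh^s$. Local polynomial regression reproduces that polynomial, so

$$|F(\theta)-\tau|\le2\sqrt{p+1}\,Lh^s/\lambda_{\min}(G_0).$$

The identity $G^{-1}-G'^{-1}=G^{-1}(G'-G)G'^{-1}$ shows that $F$ is $C$-Lipschitz on $\Theta$.

We use Theorem 4 of Maurer and Pontil (2009). For $n\ge2$ independent, identically distributed variables in $[0,1]$ with unbiased sample variance $\hat v$, the expectation exceeds the sample mean by more than

$$\sqrt{2t\hat v/n}+7t/\{3(n-1)\}$$

with probability at most $2\exp(-t)$.

Given the corpus, the terms $\Delta_{i_l}/(Ng_{i_l})$ are independent, identically distributed in $[-2,2]$, and have mean $N^{-1}\sum_i\Delta_i$. Applying the bound to both tails, with probability at least $1-4\exp(-t)$,

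$$\Big|h\widehat\theta_\psi-\frac1N\sum_i\psi(X_i,Y_i)\Big|\le\sqrt{2t\widehat V/n}+\frac{28t}{3(n-1)}.$$

By Bernstein's inequality, the corpus average is within $\sqrt{2th/N}+t/N$ of $\mathbb E\psi$ with probability at least $1-2\exp(-t)$. A union bound gives $\|\widehat\theta-\theta\|_\infty\le\widehat S$ with probability at least $1-6D\exp(-t)$. On that event the interval covers $\tau$.

Its length is always at most $C(\widehat S+h^s)$, and $\mathbb E\widehat V\le D\mathcal V$. Jensen's inequality gives the stated bound. □

### A.2 Upper Bounds

We may restrict (2) to $h\ge1/n$. For smaller $h$ the expression exceeds 1, while at $h=1$ it is at most $C$.

**Lemma 1.** *Let $P\in\mathcal P(A)$, and choose $\lambda$, $r_k$, and $w_k$ as in Section 3.3. For every $\psi$ and $k$:*

1. $\mathbb E\Delta^2\le CU(h)^2$;
2. $P(|\widehat X|\le2r_k)\le7r_k$;
3. $r_k\,\mathbb E[\Delta^2;\mathcal Z_k]\le Cw_k$;
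4. $\sum_k\sqrt{w_k}\le CJ(h)$.

**Proof.** (1) Suppose $\lambda=1$, so that $A(h)\le h$. Let $W=\{\min(|X|,|\widehat X|)\le h\}$. Then

$$P(W)\le P(|X|\le2h)+A(h)\le5h.$$

The Lipschitz property gives $|\Delta|\le C\min(|e|/h,1)\mathbf 1_W$. Hence

$$\mathbb E\Delta^2\le C\int_0^h\frac{r}{h^2}\min\{5h,A(r)\}\,dr\le CU(h)^2.$$

If $\lambda=0$, then $B_h=h$ on $(0,h]$, and $\mathbb E\Delta^2\le h=2U(h)^2$.

(2) Since $A(r_k)\le r_k$, the probability is at most $P(|X|\le3r_k)+A(r_k)\le7r_k$.

(3) For $k=0$ this follows from (1). For $k\ge1$ we have $|\widehat X|>r_k\ge2h$ on $\mathcal Z_k$. There $\Delta\ne0$ requires both that $X$ lie in the support of $\psi$ and that $|e|\ge r_k/2$. This event has probability at most $B_h(r_k/2)$.

(4) By monotonicity, $hB_h(h)\le2hU(h)^2$, and for $r\ge2h$,

$$\sqrt{rB_h(r)}\le2\int_{r/2}^r\sqrt{B_h(r')/r'}\,dr'.$$

Summing over dyadic $r$ bounds the terms with $k\ge1$.

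If $r_0=h$, then $\sqrt{w_0}$ is the first term of $J(h)$. Otherwise $A(r_0/2)>r_0/2\ge h$, so $B_h=h$ on $(0,r_0/2]$. Then

$$J(h)\ge h/\sqrt2+\int_h^{r_0/2}\sqrt{h/r}\,dr\ge\tfrac12\sqrt{hr_0}\ge c\sqrt{w_0}.\qquad\square$$

**Upper bounds in Theorem 1.** Under the uniform design, $\mathcal V\le CU(h)^2$ by Lemma 1(1).

Under the square-root design, let $a_k=\sqrt{w_k}/\sum_j\sqrt{w_j}$, and let $N_k$ count the documents in zone $k$. A document in that zone has $1/(Ng_i)\le2N_k/(a_kN)$. Conditional on the document, the mean of $N_k/N$ is at most $7r_k+1/N\le8r_k$. Zones with $w_k=0$ contribute nothing by Lemma 1(3). Therefore

$$\mathcal V\le C\sum_{k:\,w_k>0}\frac{w_k}{a_k}=C\Big(\sum_k\sqrt{w_k}\Big)^2\le CJ(h)^2.$$

Apply Proposition 1 at a bandwidth that attains (2) within a constant factor. □

**Proof of Theorem 2.** Validity follows from Proposition 1 and a union bound over at most $2(1+\log_2n)$ intervals.

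Fix $A$ and a bandwidth $h$ on the grid, and take the corresponding $\lambda$ and zones. They are used only in the analysis. Since $Z_n\le\log(n+1)$,

$$1/(Ng_i)\le2\log(n+1)\,(\kappa_i/N+1/n).$$

Conditional on a document in zone $k$, the mean of $\kappa_i/N$ is at most $7r_k+1/N$. Also $r_k\ge1/n$. Lemma 1 gives

$$\mathcal V\le C\log n\sum_kw_k\le C\log n\,J(h)^2.$$

It remains to pass from the grid to all bandwidths. Let $h\le h'\le\min(2h,1)$. Then $B_{h'}\le2B_h$, and by monotonicity $\int_0^{2h}rB_h\,dr\le4\int_0^hrB_h\,dr$. Hence $J(h')\le CJ(h)$, and restricting (2) to the grid costs only a constant.

Since $t\le C\log\log n$, Proposition 1 yields

$$\mathbb E|I^*|\le C\sqrt{\log n\log\log n}\,\mathcal R[J].$$

The lower bound proved next completes the argument. □

### A.3 Lower Bounds

Write $S_H(h)=\sqrt{h/N}+1/n+H(h)/\sqrt n$.

**Lemma 2.** *For every $A$ and $h\in(0,1]$,*

$$\mathcal L(A)\ge c\min\{h^s,S_J(h)/h\},\qquad \mathcal L_{\rm eq}(A)\ge c\min\{h^s,S_U(h)/h\}.$$

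This implies the lower bounds in Theorem 1. Indeed, $S_H$ is continuous and at least $1/n$. If $S_H(1)\le1$, some $h$ satisfies $S_H(h)=h^{s+1}$, and then $\mathcal R[H]\le2h^s$. If $S_H(1)>1$, take $h=1$ and use $\mathcal R[H]\le C$.

**Proof.** We construct pairs $P_0\in\mathcal P(A)$ and $P_1\in\mathcal P$ under which everything the procedure sees differs by at most $1/4$ in total variation. A valid interval then contains both values of $\tau$ with $P_0$-probability at least $1-2\alpha-1/4\ge1/4$. Consequently,

$$\mathbb E_{P_0}|I|\ge|\tau(P_1)-\tau(P_0)|/4.$$

In every pair $Y$ is binary, and we write $\xi=2Y-1$. Under $P_0$, the score $X$ is uniform and $\xi$ is a fair sign independent of $(X,\widehat X)$. Thus $\tau(P_0)=0$.

Put $b=h/4$. Fix a smooth $\Psi$ on $[0,\infty)$ with $\Psi(0)=0$, $\Psi'(0)=1$, $|\Psi'|\le1$, and $\Psi=0$ on $[1,\infty)$. Every alternative will satisfy

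$$\mathbb E(\xi\mid X=x)=\varepsilon\,\Psi'(x/b)\,\mathbf 1\{x\ge0\} \tag{A.1}$$

for some $\varepsilon\ge0$. Then $\tau(P_1)=\varepsilon/2$, and the smoothness condition holds when $\varepsilon\le ch^s$. Below, $\eta>0$ is a sufficiently small constant. We consider three sources of uncertainty in turn.

**Term (a): the finite corpus.** Let $\widehat X=X$ be uniform under both laws, and impose (A.1) with $\varepsilon=\eta\min\{h^s,(Nh)^{-1/2}\}$. The Kullback–Leibler divergence of the entire corpus is at most $Nh\varepsilon^2\le\eta^2$, and Pinsker's inequality applies.

**Term (b): errors not ruled out.** Under $P_0$, let $\widehat X=X$. Under $P_1$, keep the law of $(\widehat X,\xi)$, and let $\beta=\eta\min\{1/n,h^{s+1}\}$. Independently with probability $\beta$, a document with $\widehat X\ge1/2$ has its true score drawn from the density

$$b^{-1}\{1+\xi\Psi'(x/b)\}\quad\text{on }[0,b].$$

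All other documents have $X=\widehat X$.

The density of $X$ is $1/2+\beta/h$ on $[0,b]$, is $(1-\beta)/2$ on $[1/2,1]$, and is $1/2$ elsewhere. Equation (A.1) holds with

$$\varepsilon=\frac{\beta/h}{1/2+\beta/h}\asymp\min\{h^s,1/(nh)\}.$$

The law of $(\widehat X,Y,T)$ is unchanged. Any procedure encounters a displaced document with probability at most $n\beta\le1/4$, and otherwise sees the same data under both laws.

**Term (c): errors present.** In this part, let $r_k=2^kh$ for all integers $k$ with $r_k\le2$. Define

$$m_k=B_h(r_k)-B_h(2r_k),\qquad u_k=\frac{r_k}{r_k+h},\qquad v_k=m_kr_ku_k.$$

Then $\sum_{j\ge k}m_j=B_h(r_k)\le h$. Indices with $m_k=0$ are omitted from the construction.

*The null law.* Given $X\in[0,b]$, with probability $m_k/(2h)$ let $e$ be uniform on $(r_k/8,r_k/4]$. Otherwise, and for all other $X$, let $e=0$. These probabilities sum to at most $1/2$, and $\widehat X\le3/4$ whenever $e\ne0$. Component $k$ has total mass $m_k/16$, so

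$$P_0(|e|\ge r)\le\sum_{k:\,r_k\ge4r}m_k\le A(r).$$

Off the diagonal, $(X,\widehat X)$ has density $f_k=2m_k/(hr_k)$ on the disjoint regions

$$E_k=\{0\le x\le b,\ r_k/8<\hat x-x\le r_k/4\}.$$

The diagonal part alone gives $\widehat X$ a density of at least $1/4$ everywhere.

*The alternative.* Fix a smooth probability density $\phi$ supported in $(1/8,1/4)$. For $x\ge0$, define

$$d_k(x,\hat x)=\frac12\,\frac{\partial}{\partial x}\left\{b\,\Psi(x/b)\,\frac1{r_k}\phi\Big(\frac{\hat x-x}{r_k}\Big)\right\}.$$

This function is supported in $E_k$ and satisfies

$$\int d_k\,dx=0,\qquad \int d_k\,d\hat x=\tfrac12\Psi'(x/b),\qquad |d_k|\le\frac C{u_kr_k}. \tag{A.2}$$

The first identity uses $\Psi(0)=\Psi(1)=0$.

Under $P_1$, keep $\xi$ fair and leave the diagonal part unchanged. Given $\xi$, replace $f_k$ by $f_k+\xi z_kd_k/h$, where $z_k\ge0$ is chosen below. By (A.2), this is nonnegative provided

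$$z_k\le c\,m_ku_k. \tag{A.3}$$

Averaging over $\xi$ shows that the law of $(X,\widehat X)$ is unchanged, so $X$ is still uniform. The first identity in (A.2) shows that the law of $(\widehat X,\xi)$ is unchanged. Under both laws $T=\mathbf 1\{\widehat X\ge0\}$. The second identity gives (A.1) with $\varepsilon=\sum_kz_k/h$.

*Information in one annotation.* On $E_k$,

$$\frac{(z_kd_k/h)^2}{f_k}\le\frac{Cz_k^2}{hr_km_ku_k^2}. \tag{A.4}$$

For fixed $\hat x$, the section of $E_k$ has length at most $\min(h,r_k)\le2hu_k$. For $k\ge1$ it is empty unless $\hat x\in(r_k/8,r_k/2]$, which holds for at most two such $k$. Let $\chi^2(\hat x,\xi)$ be the chi-square divergence of the conditional law of $X$ under $P_1$ from that under $P_0$. Since $\widehat X$ has density at least $1/4$,

$$\chi^2(\hat x,\xi)\le C\left\{\sum_{k\le0}\frac{z_k^2}{v_k}+\max_{k\ge1}\frac{z_k^2}{v_k}\right\}. \tag{A.5}$$

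*Choice of the $z_k$.* Let $V=\sum_{k\le0}v_k$.

- For $k\le0$, take $z_k=\eta v_k/\sqrt{nV}$ if $V\ge1/n$, and zero otherwise.
- For $k\ge1$, take $z_k=\eta\sqrt{v_k/n}$ if $m_k\ge r_k/n$, and zero otherwise.

Condition (A.3) holds in the first case because $r_k\le1\le\sqrt{nV}$. In the second it holds because $z_k\le\eta m_k\sqrt{u_k}$ and $u_k\ge1/2$.

By (A.5), every annotation has divergence at most $C\eta^2/n$, whichever document is chosen. Given the unannotated data, true scores are independent across documents, and repeated requests reveal nothing new. The chain rule therefore bounds the Kullback–Leibler divergence for any sequential procedure by $C\eta^2$. Pinsker's inequality gives total variation at most $1/4$.

Setting terms to zero loses at most $\eta/n$ among $k\le0$, and at most $\eta\sum_kr_k/n\le4\eta/n$ among $k\ge1$. Hence

$$\sum_kz_k\ge\eta\left\{\frac{\sqrt V+\sum_{k\ge1}\sqrt{v_k}}{\sqrt n}-\frac5n\right\}. \tag{A.6}$$

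*Comparison with $J$.* Substituting $B_h(r_k)=\sum_{j\ge k}m_j$ and summing geometric series,

$$U(h)^2\le\frac C{h^2}\sum_{k<0}r_k^2B_h(r_k)\le C\sum_jm_ju_j^2, \tag{A.7}$$

$$\int_h^2\sqrt{B_h(r)/r}\,dr\le\sum_{k\ge0}\sqrt{r_kB_h(r_k)}\le\sum_{j\ge0}\sqrt{m_j}\sum_{k=0}^j\sqrt{r_k}\le C\sum_{j\ge0}\sqrt{v_j}.$$

Since $hu_j\le r_j$, (A.7) also gives $hU(h)^2\le C\sum_jv_j$. Thus

$$J(h)\le C\Big(\sqrt V+\sum_{k\ge1}\sqrt{v_k}\Big).$$

If necessary, multiply all $z_k$ by a common factor below one so that $\varepsilon=\eta h^s$. This preserves (A.3) and the divergence bound. By (A.6),

$$\mathcal L(A)\ge c\min\left\{h^s,\ \frac1h\Big(\frac{cJ(h)}{\sqrt n}-\frac5n\Big)\right\}.$$

The bound from term (b) absorbs the subtracted $5/n$. Combining terms (a), (b), and (c) proves the first claim.

*Equal-probability sampling.* Now the divergence per annotation is at most the average of $\chi^2$. The region $E_k$ has area at most $hr_k$, so (A.4) bounds this average by $C\sum_kz_k^2/(m_ku_k^2)$.

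Put $V'=\sum_km_ku_k^2$. If $V'\ge1/n$, take $z_k=\eta m_ku_k^2/\sqrt{nV'}$. Then (A.3) holds, the total divergence is at most $C\eta^2$, and by (A.7),

$$\sum_kz_k=\eta\sqrt{V'/n}\ge cU(h)/\sqrt n.$$

Rescale as before. If $V'<1/n$, then $U(h)/\sqrt n\le C/n$, and term (b) suffices. □

### A.4 Proof of Corollary 1

For the first row, take $A\equiv\delta$ on $(0,2]$. Then $J(h)^2\asymp U(h)^2\asymp\min\{\delta,h\}$.

For the second row, take $A(r)=\mathbf 1\{r\le\sigma\}$. Then

$$J(h)^2\asymp\min\{\sigma^2,\sigma h\},\qquad U(h)^2\asymp\min\{\sigma^2/h,h\}.$$

For the third row, we show that Theorem 1 holds with $J$ and $U$ replaced by

$$\bar J(h)^2=\min\{\sigma^2/h,\ \sigma\sqrt h,\ h\},\qquad \bar U(h)^2=\min\{\sigma^2/h^2,\ h\}.$$

For the lower bounds, fix $h$ and put $\bar r=\min\{2,\sigma/\sqrt h\}$. Every law with accuracy curve $A(r)=h\mathbf 1\{r\le\bar r\}$ has $\mathbb Ee^2\le\sigma^2$. For this curve,

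$$J(h)^2\asymp\min\{\bar r^2,\bar rh\}\asymp\bar J(h)^2,\qquad U(h)^2\asymp\bar U(h)^2.$$

Apply Lemma 2, and choose $h$ as in the paragraph following its statement.

For the upper bounds, Markov's inequality supplies the curve $A(r)=\min\{1,\sigma^2/r^2\}$. If $\sigma^2>h^3$, direct integration gives $J(h)\le C\bar J(h)$ and $U(h)^2=h/2$.

If $\sigma^2\le h^3$, then $\lambda=1$, and the Lipschitz bound gives $\mathbb E\Delta^2\le C\sigma^2/h^2$. We may therefore take $w_0=\sigma^2/h$ in Lemma 1(3). Since $w_k\le4\sigma^2/r_k$ for $k\ge1$, we obtain $\sum_k\sqrt{w_k}\le C\sigma/\sqrt h$. The argument of Section A.2 then applies unchanged.

In all three rows, the last three terms of (2) are, up to constants, nonincreasing in $h$. The infimum is therefore comparable to the sum of the infima obtained by balancing each of them separately against $h^s$. The terms $(Nh)^{-1/2}$ and $(nh)^{-1}$ give $N^{-s/(2s+1)}$ and $n^{-s/(s+1)}$. A branch $H(h)^2=ah^q$ gives $(a/n)^{s/(2s+2-q)}$, and a minimum of branches gives the minimum of their rates. Substituting the expressions above yields the table. □
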